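# The Minimax Constant of Adversarial Semi-Bandits via an Optimal $f$-Divergence Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading constant of the minimax pseudo-regret of adversarial semi-bandits is determined for several standard action sets. If $m$ of $d$ items are selected in each of $T$ rounds and losses lie in $[0,1]$, the minimax regret is asymptotic to $\zeta(m/d)\sqrt{mdT}$, uniformly in $m$, as $T\to\infty$ and then $d\to\infty$. The function $\zeta$ is given by an explicit integral. This value is attained by an efficient algorithm whose regularizer solves a differential equation. The resulting upper bound holds for every action set. It is shown to be asymptotically exact for the hypercube and for a broad class of matroids, which includes the spanning trees of the complete graph, and tight up to an absolute constant for every matroid.

## I. Introduction

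In the combinatorial semi-bandit problem, a learner repeatedly selects a subset of $d$ items from a known family, pays the losses of the selected items, and observes only those losses [1]. Basic examples are the family of all subsets of size $m$, known as $m$-sets or multiple plays [2], and more generally the bases of a matroid.

The order of the minimax regret is well understood. For losses in $[0,1]$ and actions of size $m$, mirror descent achieves $2\sqrt{2mdT}$ [1]. Lower bounds of the same order for $m$-sets with $m\le d/2$ appear in [3]. A hybrid regularizer attains the optimal order for all $m$ and for the hypercube [4]. For $m=1$, the upper bound was reduced to $\sqrt{2dT}+48d$ in [5]. Recent work on $m$-sets under aggregate feedback also gives guarantees up to constant factors [6]. None of these results identifies the leading constant, or its dependence on the density $m/d$. In prediction with expert advice, by contrast, the asymptotic constant has been known since [7].

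This gap is closed here by showing that one differential equation governs both players. The learner follows an implicitly normalized rule [8]. Its analysis uses the Legendre-Fenchel dual of $f$-divergence regularized risk minimization, whose solution is the normalization function [9], and the shifted loss estimator of [5]. The environment draws a hidden optimal action and controls the learner's posterior. That technique comes from repeated games with incomplete information, where Mertens and Zamir [10] obtained the Gaussian profile, which solves $GG''=-1$. Related potentials indexed by the remaining time are used under full information in [11]. Under semi-bandit feedback the learner chooses what to observe, and the equation becomes $pU(p)U''(p)=-1$. The environment constructed below neutralizes this choice by charging for each observation what it is worth.

The results are organized as follows. Section IV presents the algorithm and an upper bound for every action set. Section V proves a matching lower bound for a single item, which settles the hypercube. Section VI obtains the constant for $m$-sets and for matroids. As in [1] and [4], performance is measured by pseudo-regret against adaptive environments. For oblivious environments and $1\ll m\ll d$, Section VI determines the constant only within a factor of $\sqrt2$.

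## II. Preliminaries

Logarithms are natural, and $H_T\triangleq1+\log T$. Subsets of $\{1,\dots,d\}$ are identified with their indicator vectors. For $z\in(0,1)$, let
$$r(z)\triangleq\sqrt{z^2-1-2\log z}.$$

**Definition 1 (Semi-Bandit Profile).** For $p\in(0,1)$, let $\zeta(p)\in(0,1)$ be the solution of
$$\int_0^{\zeta(p)}\frac{2\,\mathrm dz}{r(z)}=\log\frac1p. \tag{1}$$
The semi-bandit profile is $U(p)\triangleq2\sqrt p\,\zeta(p)$, with $U(0)=U(1)=0$.

**Lemma 1.** The function $U$ is well defined, continuous on $[0,1]$, and smooth on $(0,1)$. Its derivative decreases from $+\infty$ to $-\infty$, and
$$p\,U(p)\,U''(p)=-1,\qquad U(p)^2\le4p(1-p). \tag{2}$$
Moreover, $U(p)\sim2\sqrt p$ as $p\to0$, and $U(p)\sim(1-p)\sqrt{2\log\frac1{1-p}}$ as $p\to1$.

*Proof:* See Appendix A. ∎

The regularizer is the strictly convex function $f\triangleq-U$. Its Legendre-Fenchel transform is denoted by
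$$\phi(y)\triangleq\max_{p\in[0,1]}\{py+U(p)\},\qquad y\in\mathbb R.$$

**Lemma 2.** Let $y\in\mathbb R$ and $p=\phi'(y)$. Then
$$\phi''(y)=pU(p)\le2p^{3/2},\qquad|\phi'''(y)|\le6p^2,$$
and $\phi'(y+h)\le4p$ for all $h\le1/(2\sqrt p)$.

*Proof:* See Appendix A. ∎

## III. Problem Formulation

Let $\mathcal A\subseteq\{0,1\}^d$ be a set of *actions*, with convex hull $\mathcal P$. Coordinates that are constant on $\mathcal A$ do not affect the regret and are assumed to have been removed. The horizon $T$ is known.

In round $t$, the environment chooses $\ell_t\in[-1,1]^d$ and the learner simultaneously chooses $A_t\in\mathcal A$. The learner then observes $\ell_{t,i}$ for the items $i$ with $A_{t,i}=1$. Both players may randomize, and the environment may use all past actions and losses. It is called *oblivious* if it does not use the actions.

**Definition 2 (Minimax Regret [1], [4]).** The minimax pseudo-regret is
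$$R_T(\mathcal A)\triangleq\inf_{\text{learner}}\ \sup_{\text{environment}}\ \max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle A_t-a,\ell_t\rangle .$$
The lower and upper limits of $R_T(\mathcal A)/\sqrt T$ as $T\to\infty$ are denoted by $\underline c(\mathcal A)$ and $\overline c(\mathcal A)$.

The environment with zero losses shows that $R_T(\mathcal A)\ge0$. If all actions have the same size, a common shift of the losses leaves the regret unchanged. In that case, the minimax regret for losses in $[0,1]$ is exactly $R_T(\mathcal A)/2$.

The results are expressed through the quantity
$$\mathsf W(\mathcal A)\triangleq\max_{x\in\mathcal P}\sum_{i=1}^dU(x_i).$$
By (2), $U\le1$, and hence $\mathsf W(\mathcal A)\le d$. For the family $\mathcal A_{d,m}$ of $m$-sets, concavity gives
$$\mathsf W(\mathcal A_{d,m})=d\,U(m/d)=2\zeta(m/d)\sqrt{md}.$$

Both the upper and the lower bounds use the *regularization factors*
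$$\lambda_T=2,\qquad\lambda_{t-1}=\lambda_t+\frac1{2\lambda_t}. \tag{3}$$
Squaring (3) yields $\lambda_t^2\ge T-t+4$ and $\lambda_0^2=T+4+\frac14\sum_{t=1}^T\lambda_t^{-2}$. Consequently,
$$\sum_{t=1}^T\lambda_t^{-2}\le H_T-\tfrac12,\qquad\sqrt T\le\lambda_0\le\sqrt T+2,\qquad\sum_{t=1}^T\lambda_t^{-1}\le2\sqrt T. \tag{4}$$

## IV. The Regularized Problem and Its Dual

For $L\in\mathbb R^d$ and $\lambda>0$, consider
$$\Phi_\lambda(L)\triangleq\max_{x\in\mathcal P}\Big\{\lambda\sum_iU(x_i)-\langle x,L\rangle\Big\}. \tag{5}$$
For $m$-sets, this is risk minimization over the probability vector $x/m$, regularized by an $f$-divergence from the uniform measure with generator $u\mapsto f(mu/d)-f(m/d)$. The next lemma adapts the duality in [9, Theorem 2 and Lemma 1] to a general polytope.

**Lemma 3.** The maximizer $x$ in (5) is unique and lies in $(0,1)^d$. Furthermore,
$$\Phi_\lambda(L)=\min_{\beta\in\mathbb R^d}\Big\{\max_{a\in\mathcal A}\langle a,\beta\rangle+\lambda\sum_i\phi\Big(-\frac{\beta_i+L_i}\lambda\Big)\Big\}, \tag{6}$$
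and some minimizer $\beta$ satisfies $x_i=\phi'(-(\beta_i+L_i)/\lambda)$ for all $i$.

*Proof:* Uniqueness follows from strict concavity. The average of all actions lies in $(0,1)^d$. At a point with a coordinate in $\{0,1\}$, the derivative toward that average is $+\infty$ by Lemma 1. Hence $x\in(0,1)^d$.

For every $\beta$, the definition of $\phi$ gives
$$\lambda U(x_i)-x_iL_i\le x_i\beta_i+\lambda\phi(-(\beta_i+L_i)/\lambda).$$
Thus the left-hand side of (6) is at most the right-hand side. The choice $\beta_i=\lambda U'(x_i)-L_i$ makes each of these inequalities an equality and gives the stated formula for $x_i$. For this choice, first-order optimality of $x$ gives $\langle x,\beta\rangle=\max_a\langle a,\beta\rangle$. ∎

**Algorithm.** Set $\hat L_0=0$. In round $t$:

1. Compute the maximizer $x_t$ of (5) with $L=\hat L_{t-1}$ and $\lambda=\lambda_t$.
2. Draw $A_t\in\mathcal A$ with mean $x_t$.
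3. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where
$$\hat\ell_{t,i}=\frac{A_{t,i}(\ell_{t,i}+b_{t,i})}{x_{t,i}}-b_{t,i},\qquad b_{t,i}=\mathbb 1\{x_{t,i}<4/\lambda_t^2\}. \tag{7}$$

For $m$-sets, all coordinates of $\beta$ are equal. Step 1 then amounts to solving the monotone scalar equation $\sum_i\phi'(-(\beta+\hat L_{t-1,i})/\lambda_t)=m$.

The regularization factor decreases over time. By (2), each decrease pays for the variance of (7) in every coordinate, whatever the value of $x_t$. This leads to the following bound.

**Theorem 1.** For every action set and every environment, the pseudo-regret of the algorithm is at most
$$\mathsf W(\mathcal A)\sqrt T+64\,dH_T.$$

*Proof:* See Appendix B. ∎

## V. Analysis of a Single Item

When $\mathcal A=\{0,1\}$, the learner either pays and observes the loss, or does neither. The next lemma shows that the same profile gives a lower bound in this game.

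**Lemma 4.** Let $\mathcal A=\{0,1\}$ and $p\in(0,1)$. There exist environments $\mathcal E_0$ and $\mathcal E_1$ such that, if $\theta$ is Bernoulli with mean $p$, every learner facing $\mathcal E_\theta$ satisfies
$$\mathbb E\sum_t(A_t-\theta)\ell_t\ge U(p)\sqrt T-16H_T, \tag{8}$$
$$\mathbb E\sum_tA_t\ell_t\ge0,\qquad\mathbb E\Big[\theta\sum_t(A_t-1)\ell_t\Big]\ge0. \tag{9}$$

*Proof:* See Appendix C. ∎

A *product environment* draws independent bits $\theta_1,\dots,\theta_d$ and runs an independent copy of this construction on each item. Conditionally on the other bits $\theta_{-i}$, the learner and the other $d-1$ copies together form a randomized learner for item $i$. Therefore, (8) and (9) hold for item $i$ conditionally on $\theta_{-i}$.

**Corollary 1.** Let $U^\star=\max_pU(p)$. Then
$$\big|R_T(\{0,1\}^d)-U^\star d\sqrt T\big|\le64\,dH_T.$$

*Proof:* The upper bound is Theorem 1. For the lower bound, take the product environment in which each bit has mean $\arg\max U$, compare with the action $\theta$, and sum (8) over the items. ∎

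The maximum is attained where $\zeta(p)=e^{-1/2}$. Numerical evaluation of (1) gives $p\approx0.34$ and $U^\star\approx0.71$.

## VI. Exact Characterization of the Minimax Regret

The first result shows that a cardinality constraint has only a lower-order effect on this argument.

**Theorem 2.** Let $1\le m<d$ and $k=\min\{m,d-m\}$. For every $T$,
$$(1-7k^{-1/3})\,dU(m/d)\sqrt T-16\,dH_T\ \le\ R_T(\mathcal A_{d,m})\ \le\ dU(m/d)\sqrt T+64\,dH_T.$$

*Proof:* See Appendix D. ∎

For a general matroid, independent bits need not be close to a feasible action. The hidden action is then drawn from the bases themselves, and observing one item reveals information about the others. This leakage is controlled by the log-concavity theorem of [12].

**Theorem 3.** Let $\mathcal A$ be the set of bases of a matroid of rank $m$, and let $\mathsf W=\mathsf W(\mathcal A)$. Then
$$\big(1-4(m/\mathsf W)^{2/3}\big)\mathsf W\le\underline c(\mathcal A)\le\overline c(\mathcal A)\le\mathsf W. \tag{10}$$
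In addition, there is an absolute constant $c_0>0$ such that every matroid satisfies
$$\underline c(\mathcal A)\ge c_0\mathsf W. \tag{11}$$

*Proof:* See Appendix E. ∎

Thus, $\mathsf W$ is the asymptotically exact constant whenever $\mathsf W/m\to\infty$. For spanning trees of the complete graph on $n$ vertices, $m=n-1$ and $\mathsf W=\binom n2U(2/n)$. The minimax regret is therefore asymptotic to $\sqrt{2n^3T}$ as $T\to\infty$ and then $n\to\infty$.

The two theorems combine into a statement that is uniform in $m$.

**Corollary 2.** As $d\to\infty$, both $\underline c(\mathcal A_{d,m})$ and $\overline c(\mathcal A_{d,m})$ equal $(1+o(1))\,2\zeta(m/d)\sqrt{md}$, uniformly over $1\le m<d$.

*Proof:* By Theorem 1, only the lower bound is needed. Every sequence of pairs $(d,m)$ with $d\to\infty$ has a subsequence along which $k\to\infty$, or $m$ is constant, or $d-m$ is constant. Theorem 2 covers the first case. The bound (10) covers the second, since $\mathsf W\sim2\sqrt{md}$.

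In the third case, let all losses be independent fair signs, as in [7]. This is a mixture of deterministic environments, in each of which the best action can be used for comparison. The learner's expected loss is zero. By the central limit theorem, $\underline c$ is at least the expected sum o the $k$ largest of $d$ independent standard Gaussian variables. This sum is asymptotic to $k\sqrt{2\log d}$, and so is $dU(m/d)$ by Lemma 1. ∎

For losses in $[0,1]$, the coefficient of $\sqrt{mdT}$ is therefore $\zeta(m/d)$. It decreases from $1$ to $0$ as the density grows, and $\zeta(1/2)\approx0.47$. The corresponding coefficient in [1] is $2\sqrt2\approx2.83$.

The environments in Lemma 4 react to the lear's observations. The last theorem bounds how much this matters in the sparse regime, where Theorem 1 gives $\overline c\le2\sqrt{md}$.

**Theorem 4.** For every $\epsilon>0$, there is an $n_0$ such that the following holds whenever $m\ge n_0$ and $d/m\ge n_0$. Even if only oblivious environments are allowed,
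$$\underline c(\mathcal A_{d,m})\ge(1-\epsilon)\sqrt{2md}.$$

*Proof:* See Appendix F. ∎

## VII. Conclusions

The solution of $pU(p)U''(p)=-1$ provides both a regularizer for the learner and a potential for the environment. This yields the minimax constant for the hypercube, for $m$-sets at every density, and for matroids with $\mathsf W\gg m$. It also yields the minimax order for every individual matroid. Two questions are not settled here. The first is the exact constant against oblivious environments. The second is whether $\mathsf W$ gives the correct order for every action set.

## Appendix A. Proofs of Section II

### A. Proof of Lemma 1

The function $r$ is smooth and positive on $(0,1)$. With $v=z^2$, the inequality $-v\log v\le1-v$ gives
$$z^2r(z)^2=v(v-1-\log v)\le(1-v)^2.$$
That is,
$$z\,r(z)\le1-z^2. \tag{12}$$
It follows that $\int_0^z2/r\ge-\log(1-z^2)$. Hence this integral is an increasing bijection from $(0,1)$ onto $(0,\infty)$. The function $\zeta$ is therefore well defined, decreases from $1$ to $0$, and satisfies $\zeta(p)^2\le1-p$. This proves the inequality in (2) and continuity at the endpoints.

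By the implicit function theorem, $\zeta$ is smooth and $\zeta'=-r(\zeta)/(2p)$. Since $r(z)r'(z)=z-1/z$,
$$U'=\frac{\zeta-r(\zeta)}{\sqrt p},\qquad U''=-\frac{\zeta-r(\zeta)r'(\zeta)}{2p^{3/2}}=-\frac1{2p^{3/2}\zeta}.$$
These formulas give the differential equation and the limits of $U'$.

The behavior at $0$ follows from $\zeta\to1$. As $p\to1$, l'Hôpital's rule applied to (1) gives $1-p\sim2\zeta/\sqrt{2\log(1/\zeta)}$. Thus $\log\zeta\sim\log(1-p)$, and the last claim follows. ∎

### B. Proof of Lemma 2

The value $p=\phi'(y)$ is determined by $U'(p)=-y$. Implicit differentiation gives
$$\phi''=pU(p)=2p^{3/2}\zeta,\qquad\phi'''=2p^2\zeta\,(3\zeta-r(\zeta)).$$
The first two bounds follow from $\zeta\le1$ and (12). Finally, the derivative of $(\phi')^{-1/2}$ is $-\zeta\in(-1,0)$. For $h\le1/(2\sqrt p)$, this implies $\phi'(y+h)^{-1/2}\ge1/(2\sqrt p)$. ∎

## Appendix B. Proof of Theorem 1

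A bound for one coordinate is derived first and then combined with Lemma 3. Let $\mathbb E_t$ denote expectation given the past and $\ell_t$.

Fix $t$ and $i$, and omit these indices. Let $p=x_{t,i}=\phi'(y)$ and $h=-\hat\ell/\lambda$. The claim is that
$$\lambda\,\mathbb E_t[\phi(y+h)-\phi(y)]\le-p\ell+\frac{U(p)}{2\lambda}+\frac{64}{\lambda^2}. \tag{13}$$
The estimator (7) is unbiased, so the linear Taylor term contributes $-p\ell$.

**Case 1: $p\ge4/\lambda^2$.** Here $|h|\le1/(p\lambda)\le1/(2\sqrt p)$. By Lemma 2, $|\phi'''|\le96p^2$ between $y$ and $y+h$. Also, $\mathbb E_th^2\le1/(p\lambda^2)$ and $\mathbb E_t|h|^3\le1/(p^2\lambda^3)$. The remaining terms contribute at most
$$\lambda\Big(\frac{pU(p)}2\cdot\frac1{p\lambda^2}+\frac{16p^2}{p^2\lambda^3}\Big)=\frac{U(p)}{2\lambda}+\frac{16}{\lambda^2}.$$

**Case 2: $p<4/\lambda^2$.** Here $h\le1/\lambda\le1/2\le1/(2\sqrt p)$. By Lemma 2, $\phi''\le16p^{3/2}$ between $y$ and $y+h$. Also,
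$$\mathbb E_t\hat\ell^2=(\ell+1)^2/p-2(\ell+1)+1\le4/p.$$
The second-order remainder contributes at most $32\sqrt p/\lambda\le64/\lambda^2$. This proves (13).

Now take the minimizer $\beta$ from Lemma 3 at $(\lambda_t,\hat L_{t-1})$, and use the same $\beta$ in (6) at $(\lambda_t,\hat L_t)$. Summing (13) over the coordinates yields
$$\begin{aligned}
\mathbb E_t\Phi_{\lambda_t}(\hat L_t)+\langle x_t,\ell_t\rangle
&\le\Phi_{\lambda_t}(\hat L_{t-1})+\frac1{2\lambda_t}\sum_iU(x_{t,i})+\frac{64d}{\lambda_t^2}\\
&\le\Phi_{\lambda_{t-1}}(\hat L_{t-1})+\frac{64d}{\lambda_t^2}.
\end{aligned}$$
The last step uses (3) and the feasibility of $x_t$ in (5).

Note that $\Phi_{\lambda_0}(0)=\lambda_0\mathsf W$, and that $\Phi_{\lambda_T}(\hat L_T)\ge-\langle a,\hat L_T\rangle$ for every action $a$. Taking expectations and summing over $t$ gives
$$\mathbb E\sum_t\langle A_t-a,\ell_t\rangle\le\lambda_0\mathsf W+64d\sum_t\lambda_t^{-2}.$$
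The theorem follows from (4) and $\mathsf W\le d$. ∎

## Appendix C. Proof of Lemma 4

Let $x_t$ be the posterior probability of $\theta=1$ given the learner's information before round $t$, so that $x_1=p$. Write $x=x_t$ and $\lambda=\lambda_t$, and define
$$s=\frac{U(x)}\lambda,\qquad\varepsilon=\frac s{x(1-x)},\qquad\mu=\frac s{2x}(1+4\varepsilon).$$
By (2),
$$s\varepsilon\le4/\lambda^2. \tag{14}$$

If $\varepsilon>1/8$, the environment sets $\ell_t=0$. Otherwise, the round is called *active*, and $\ell_t\in\{-1,1\}$ is drawn with mean $\mu_\theta$, where
$$\mu_1=\mu-\frac sx\in[-\varepsilon,0],\qquad\mu_0=\mu+\frac s{1-x}\in[0,\varepsilon].$$
Given the learner's information, the mean loss is $\mu\in[0,\varepsilon]$. The signs of $\mu$ and $\mu_1$ imply (9).

If the item is played in an active round, Bayes' rule gives
$$x_{t+1}=x+\Delta,\qquad\Delta=-\frac{s\ell_t}{1+\mu\ell_t}.$$
Otherwise, $x_{t+1}=x$. This recursion stays in $(0,1)$ and uses only past actions and losses, so $\mathcal E_0$ and $\mathcal E_1$ are admissible environments.

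It suffices to show that, conditionally on the learner's information and on $A_t$,
$$\mathbb E\big[(A_t-\theta)\ell_t+\lambda_tU(x_{t+1})\big]\ge\lambda_{t-1}U(x_t)-16/\lambda_t^2. \tag{15}$$
Indeed, summing (15) and using (4) together with $\lambda_TU\le2$ gives (8). Note that $\lambda_{t-1}U(x)=\lambda U(x)+s/2$.

In an inactive round, (14) gives $s/2\le16/\lambda^2$, and (15) follows.

In an active round,
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\frac{s^2}{1-\mu^2},\qquad|\Delta|\le\frac\varepsilon{1-\varepsilon}\,x(1-x).$$
Concavity of $U$ implies $U(y)\ge U(x)\min\{y/x,(1-y)/(1-x)\}$. Hence every $y$ between $x$ and $x+\Delta$ satisfies
$$yU(y)\ge\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^2xU(x).$$
Taylor's theorem and (2) now give
$$\lambda\,\mathbb E[U(x)-U(x+\Delta)]\le\frac s{2x}\cdot\frac{1-\varepsilon}{(1+\varepsilon)(1-2\varepsilon)^2}\le\mu. \tag{16}$$
The last step uses $(1+4\varepsilon)(1-2\varepsilon)^2\ge1-12\varepsilon^2$ and $(1+\varepsilon)(1-12\varepsilon^2)\ge1-\varepsilon$, which hold for $0\le\varepsilon\le1/8$.

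On the other hand, (14) yields
$$\mathbb E[(A_t-\theta)\ell_t]=A_t\mu-x\mu_1=A_t\mu+\frac s2-2s\varepsilon\ge A_t\mu+\frac s2-\frac8{\lambda^2}.$$
By (16), the expected decrease of $\lambda U$ is at most $A_t\mu$. The terms involving $A_t$ cancel, which proves (15). ∎

## Appendix D. Proof of Theorem 2

The upper bound is Theorem 1. The lower bound is trivial for $k\le343$, so assume $k>343$. Let $u=k^{2/3}$ and $p=(m+u)/(d-1)\in(m/d,1)$. Draw independent bits with mean $p$.

If $|\theta|<m$, set all losses to zero. Otherwise, run the product environment and compare with the point $m\theta/|\theta|$. This point lies in $\mathcal P$, so the regret against it is at most the regret against the best action. Averaging over $\theta$, the worst-case regret of any learner is at least
$$\sum_i\mathbb E\Big[\mathbb 1\{|\theta|\ge m\}\sum_t\Big(A_{t,i}-\frac{m\theta_i}{|\theta|}\Big)\ell_{t,i}\Big]. \tag{17}$$
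Because of the indicator, this expectation may be computed in the unmodified product environment.

Fix $i$, condition on $\theta_{-i}$, and let $N=|\theta_{-i}|$. There are three cases.

- If $N\le m-2$, the contribution of item $i$ is zero.
- If $N=m-1$, the indicator equals $\theta_i$. The contribution is nonnegative by the second inequality in (9).
- If $N\ge m$, put $\gamma=m/(N+1)$. The coefficient of $\ell_{t,i}$ is $\gamma(A_{t,i}-\theta_i)+(1-\gamma)A_{t,i}$. By (8) and (9), the contribution is at least $\gamma U(p)\sqrt T-16H_T$.

The binomial variable $N$ has mean $m+u$ and variance at most $2k$. Therefore,
$$\mathbb P(N<m)\le2k^{-1/3},\qquad\mathbb E[(1-\gamma)\mathbb 1\{N\ge m\}]\le\frac{u+1+\sqrt{2k}}m\le3k^{-1/3}. \tag{18}$$
Finally, concavity gives
$$U(p)\ge\frac{1-p}{1-m/d}\,U(m/d)\ge(1-2k^{-1/3})\,U(m/d).$$
Substituting these bounds into (17) proves the theorem. ∎

## Appendix E. Proof of Theorem 3

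### A. Proof of (10)

The upper bound is Theorem 1. The lower bound starts from a covariance inequality.

For $w\in(0,\infty)^d$, let $\pi_w$ be the distribution on bases proportional to $\prod_iw_i^{a_i}$. Denote its mean by $x$ and its covariance matrix by $C$. The main theorem of [12] states that the polynomial $g(w)=\sum_{a\in\mathcal A}\prod_iw_i^{a_i}$ is log-concave on the positive orthant.

The matrix with entries $w_iw_j\partial_{ij}\log g$ equals $C-D$, where $D=\operatorname{diag}(x)$. Hence $0\preceq C\preceq D$, and so $CD^{-1}C\preceq C$. The $i$th diagonal entry of this inequality, with $C_{ii}=x_i(1-x_i)$, gives
$$\sum_{j\ne i}\frac{C_{ij}^2}{x_j}\le x_i^2. \tag{19}$$

**The environment.** Fix $0<\eta<\xi\le1/4$, and define
$$v(p)=2\sqrt{p+\eta},\qquad V(x)=\sum_iv(x_i).$$
Constants in $O(\cdot)$ below depend only on $d$, $\eta$, and $\xi$.

Draw a hidden basis $\theta$ from some $\pi_w$ with mean $x_1$. In round $t$, write $\lambda=\lambda_t$, and let $x=x_t$ and $C$ be the posterior mean and covariance of $\theta$. Let $J=\{j:\eta\le x_j\le\xi\}$, and for $j\in J$ define
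$$s_j=\frac{2\sqrt{x_j}}\lambda,\qquad\mu_j=\frac{\lambda s_j^2}{2C_{jj}^2}\sum_i|v''(x_i)|C_{ij}^2,\qquad\nu_j(\theta)=\mu_j-s_j\frac{\theta_j-x_j}{C_{jj}}.$$
Given $\theta$ and the past, the losses in $J$ are independent signs with means $\nu_j(\theta)$. All other losses are zero.

The quantities $s_j$, $\mu_j$, and $\nu_j$ are $O(1/\lambda)$. The definition is thus valid except in the last $O(1)$ rounds, in which all losses are set to zero.

The likelihood of an observation is proportional to $Z=\prod_{j\in J\cap A_t}(1+\ell_{t,j}\nu_j(\theta))$. It factorizes over the coordinates of $\theta$. Hence every posterior is of the form $\pi_w$ and satisfies (19).

**One round.** Condition on the learner's information and on $A_t$, and let $\Delta=x_{t+1}-x$. Bayes' rule reads $\Delta_i=\mathbb E_\theta[(\theta_i-x_i)Z]/\mathbb E_\theta Z$. Expanding the product gives
$$\Delta_i=-\sum_{j\in J\cap A_t}\ell_{t,j}s_j\frac{C_{ij}}{C_{jj}}+O(\lambda^{-2}).$$
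The posterior mean is a martingale, so $\mathbb E\Delta_i=0$ exactly. Since $\mathbb E[\ell_{t,j}\ell_{t,j'}]=O(\lambda^{-2})$ for $j\ne j'$,
$$\mathbb E\Delta_i^2=\sum_{j\in J\cap A_t}s_j^2\frac{C_{ij}^2}{C_{jj}^2}+O(\lambda^{-3}).$$
The function $v$ has a bounded third derivative on $[0,1]$, and therefore
$$\lambda\,\mathbb E[V(x_{t+1})-V(x)]=-\sum_{j\in J\cap A_t}\mu_j+O(\lambda^{-2}). \tag{20}$$
The expected regret in the same round is
$$\mathbb E\langle A_t-\theta,\ell_t\rangle=\sum_{j\in J\cap A_t}\mu_j+\sum_{j\in J}(s_j-x_j\mu_j). \tag{21}$$

For $j\in J$, it holds that $(1-x_j)^{-2}\le2\le2\xi/x_j$. Together with $|v''(p)|\le\frac12p^{-3/2}$, this yields
$$\lambda x_j\mu_j\le\frac1{(1-x_j)^2}\sum_i\frac{C_{ij}^2}{x_i^{3/2}}\le\sqrt{x_j}+2\xi\sum_{i\ne j}\frac{C_{ij}^2}{x_i^{3/2}x_j}.$$
Summing over $j\in J$ and applying (19) gives
$$\lambda\sum_{j\in J}(s_j-x_j\mu_j)\ge\sum_{j\in J}\sqrt{x_j}-2\xi\sum_i\sqrt{x_i}. \tag{22}$$
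Since $\sum_ix_i=m$, the coordinates above $\xi$ contribute at most $m/\sqrt\xi$ to $\sum_i\sqrt{x_i}$. Those below $\eta$ contribute at most $d\sqrt\eta$. Thus
$$\sum_{j\in J}\sqrt{x_j}\ge\tfrac12V(x)-2d\sqrt\eta-m/\sqrt\xi. \tag{23}$$

**Summation.** Let $S=\sum_i\sqrt{x_{1,i}}$. By Jensen's inequality, $\mathbb E\sum_i\sqrt{x_{t,i}}\le S$. Combining (3) and (20)–(23), and taking unconditional expectations, gives
$$\mathbb E\big[\langle A_t-\theta,\ell_t\rangle+\lambda_tV(x_{t+1})-\lambda_{t-1}V(x_t)\big]\ge-\frac{2\xi S+2d\sqrt\eta+m/\sqrt\xi}{\lambda_t}-O(\lambda_t^{-2}).$$
This also holds in the last $O(1)$ rounds, after enlarging the implied constant. Sum over $t$, apply (4), and let $T\to\infty$ and then $\eta\to0$. The result is
$$\underline c(\mathcal A)\ge2S(1-2\xi)-2m/\sqrt\xi.$$

Every point in the relative interior of $\mathcal P$ is the mean of some $\pi_w$ [14, Theorem 3.3]. Since $U(p)\le2\sqrt p$, the supremum of $2S$ over such points is at least $\mathsf W$. Choosing $\xi=(m/\mathsf W)^{2/3}$ proves (10). If this value exceeds $1/4$, the bound is trivial. ∎

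### B. Proof of (11)

The following form of the correlation gap inequality of [13] is used. Let $y$ lie in the convex hull of the independent sets of a matroid, and let $\omega\ge0$ be a weight vector. If a random set $\theta$ contains each item $i$ independently with probability $y_i$, then a maximum-weight independent subset $I(\theta)\subseteq\theta$ has expected weight at least $(1-1/e)\sum_i\omega_iy_i$.

Let $x\in(0,1)^d$ attain $\mathsf W$, and fix a basis $B$. Two environments are considered.

The first has zero losses on $B$ and is the product environment with means $x_i$ outside $B$. Use the weights $\omega_i=U(x_i)/x_i$, and compare with a basis that extends $I(\theta)$ by elements of $B$. Given $\theta_{-i}$, the indicator of $i\in I(\theta)$ equals either $\theta_i$ or $0$. The first case has probability $\mathbb P(i\in I(\theta))/x_i$. Applying (8) in the first case and (9) in the second yields
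$$\underline c\ge\mathbb E\sum_{i\in I(\theta)}\omega_i\ge(1-1/e)\sum_{i\notin B}U(x_i). \tag{24}$$

The second environment has zero losses outside $B$ and independent fair signs on $B$. It is a mixture of deterministic environments, so the comparator may depend on the realized losses. Let $z_p$ be the standard Gaussian $p$-quantile, and let $G(p)$ be the Gaussian density at $z_p$. For $i\in B$, set
$$L_i=\sum_t\ell_{t,i},\qquad\theta_i=\mathbb 1\{L_i>z_{x_i}\sqrt T\},\qquad\omega_i=\frac{G(x_i)}{1-x_i}.$$
As $T\to\infty$, it holds that $\mathbb P(\theta_i=1)\to1-x_i$ and $\mathbb E[L_i\mid\theta_i=1]/\sqrt T\to\omega_i$.

Form $I(\theta)$ in the dual matroid, and extend it to a dual basis by elements outside $B$. The complement is a basis whose intersection with $B$ is $B\setminus I(\theta)$. The learner's loss and each $L_i$ have mean zero, so the expected regret against this basis is $\mathbb E\sum_{i\in I(\theta)}L_i$. Hence
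$$\underline c\ge(1-1/e)\sum_{i\in B}G(x_i). \tag{25}$$

Add (24) and (25), and average over a random basis $B$ with mean $x$. This gives
$$2\underline c\ge(1-1/e)\sum_i\big[(1-x_i)U(x_i)+x_iG(x_i)\big].$$
By Lemma 1 and the Gaussian tail asymptotics, $G(p)/U(p)\to1$ as $p\to1$. The continuous function $1-p+pG(p)/U(p)$ is therefore bounded away from zero on $(0,1)$, which proves (11). ∎

## Appendix F. Proof of Theorem 4

Consider a single item first. Fix $\eta\in(0,1/2)$, and let $p$ be small enough that $p(1+2\log(1/\eta))<\eta$. For $t\le(1-\eta)T$, define
$$w_t=1-\frac tT,\qquad\kappa=\sqrt{\frac{1-\eta}{2pT}},\qquad\delta_t=\frac\kappa{w_t}.$$
Let $\theta$ be Bernoulli with mean $p$. Given $\theta$, the losses are independent signs with means $(1-2\theta)\delta_t$, which is valid for large $T$. Later losses are zero, and all sums below are over $t\le(1-\eta)T$.

Let $u_t=\mathbb P(A_t=1\mid\theta=0)$ and $q_t=\mathbb P(A_t=0\mid\theta=1)$. The regret against $\theta$ is
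$$(1-p)\sum_t\delta_tu_t+p\sum_t\delta_tq_t. \tag{26}$$
Let $K_t$ be the relative entropy of the learner's history before round $t$ under $\theta=0$ with respect to that under $\theta=1$. The chain rule gives $K_t=(2+o(1))\sum_{s<t}\delta_s^2u_s$ as $T\to\infty$. Consequently,
$$p\kappa\sum_tK_t\le(1-\eta+o(1))\sum_t\delta_tu_t. \tag{27}$$

Apply the variational inequality $K_t\ge\mathbb E_0\psi+1-\mathbb E_1e^\psi$, with $\psi=-\log w_t$ when $A_t=0$ and $\psi=\log\eta$ when $A_t=1$. Since $w_t\ge\eta$, this gives
$$q_t/w_t\ge1-\eta-\log w_t-2u_t\log(1/\eta)-K_t.$$
Substitute this bound into (26), and use (27) and $\kappa\le\delta_t$. The coefficient of $\sum_t\delta_tu_t$ is then nonnegative for large $T$. Hence (26) is at least
$$Y\triangleq p\kappa\sum_t(1-\eta-\log w_t)=(\alpha_\eta+o(1))\sqrt{pT},$$
where
$$\alpha_\eta=\sqrt{\frac{1-\eta}2}\int_\eta^1(1-\eta-\log w)\,\mathrm dw\longrightarrow\sqrt2\quad\text{as }\eta\to0.$$

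Now repeat Appendix D with this construction on each item. Given $\theta$, the resulting environment is oblivious. Here $k=m$ and $m/d\le p\le4m/d$, so the condition on $p$ holds when $d/m$ is large.

The case $N=m-1$ again contributes a nonnegative amount, because the mean losses are nonpositive when $\theta_i=1$. For $N\ge m$, write $A_{t,i}-\gamma\theta_i=(A_{t,i}-\theta_i)+(1-\gamma)\theta_i$. The contribution of item $i$ is then at least
$$Y-(1-\gamma)\,p\sum_t\delta_t\ge Y-(1-\gamma)\sqrt{pT}/\eta.$$
By (17) and (18), oblivious environments force
$$\underline c(\mathcal A_{d,m})\ge d\sqrt p\,\big[(1-2m^{-1/3})\alpha_\eta-3m^{-1/3}/\eta\big].$$
Since $d\sqrt p\ge\sqrt{md}$, choosing $\eta$ small and then $n_0$ large proves the theorem. ∎
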